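# Informed MCMC without Posterior Concentration: The Effective Dimension of Smooth Targets on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed sampler inspects the whole neighborhood of its current state before moving. The known dimension-free bounds for informed Metropolis–Hastings (MH) algorithms rest on unimodal conditions that force the posterior to concentrate near one point. We study what happens without concentration, for positive targets π on $\{0,1\}^p$ whose logarithm is smooth. The answer is governed by the total variance $d=\sum_i\mathrm{Var}_\pi(x_i)$.

If the discrete gradient of $\log\pi$ is Lipschitz, the relaxation time of informed MH with Barker weights has the exact order of $(1+d)/p$ times that of random walk MH. It is dimension-free if and only if $d$ is bounded. If the interactions of each order are absolutely summable, with at most geometric growth in the order, a different informed algorithm almost removes the factor $d$. From an explicit initial state, it reproduces $t$ sweeps of the Gibbs sampler to total variation error ε with $O(t\{t(1+d)/\epsilon\}^{\eta})$ neighborhood evaluations, for any fixed $\eta>0$. Neither result requires unimodality, high temperature or bounded external fields. Finally, in the worst case over this class, every algorithm needs at least of order $\log d/\log\log d$ evaluations to reproduce a single sweep.

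*Keywords:* Cluster expansion; Effective dimension; Gibbs sampler; Informed Metropolis–Hastings; Query complexity; Relaxation time; Variable selection

## 1 Introduction

### 1.1 Informed samplers and posterior concentration

A random walk MH algorithm examines one neighbor of the current state in each iteration. An informed algorithm (Zanella, 2020) computes the posterior ratios of all neighbors. We call this operation a *neighborhood evaluation*. It is the discrete counterpart of a gradient evaluation, and one would like to know how many random walk iterations it is worth.

Building on Yang et al. (2016) and Zhou et al. (2022), Chang and Zhou (2024) gave an answer for sharply unimodal targets. Suppose that each state has at most $M$ neighbors, and that each state except the mode has a neighbor at least $R$ times as probable. If $R>M^2$, a suitable informed MH algorithm has a dimension-free relaxation time, against a bound of order $M$ for random walk MH. However, the mode then has probability at least $1-M/R$. Their multimodal extension imposes the same condition on a set carrying nearly all the mass. This theory therefore says little when substantial posterior uncertainty remains, which is when sampling is most needed.

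Several lines of work address other regimes. Zanella (2020) compared informed proposals with each other asymptotically. Livingstone et al. (2025) compared the spectral gaps of MH algorithms and continuous-time locally balanced processes. Sun et al. (2022) studied informed proposals that flip many coordinates, and found that about $p^{2/3}$ flips per iteration are optimal for their sampler on product targets. Discrete Langevin and tau-leaping schemes (Gillespie, 2001; Zhang et al., 2022; Ren et al., 2025; Gissler et al., 2026) update all coordinates from one or two evaluations, with a bias of first or second order in the step size.

More is possible with other kinds of access. For a known quadratic log-probability, Gaussian auxiliary variables give exact simultaneous updates (Martens and Sutskever, 2010). Liu and Yin (2021) simulate the Gibbs sampler exactly in few parallel rounds, but within a round different coordinates are evaluated at different states; see also Lee (2023). On Euclidean spaces, subpolynomially many gradient evaluations suffice for well-conditioned log-concave targets (OpenAI, 2026), and logarithmically many are necessary (Chewi et al., 2024).

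### 1.2 Main contributions of this work

We work on $\{0,1\}^p$ and replace unimodality by smoothness. Our conditions bound the interactions between coordinates by an arbitrary constant, so they allow multimodality and phase transitions. They place no restriction on the linear part of $\log\pi$.

Our first result determines the gain of informed MH. Let $T$ be the relaxation time of the Gibbs sampler, measured in sweeps, so that random walk MH has relaxation time of order $pT$. We prove that informed MH with Barker weights has relaxation time of exact order $(1+d)T$. Within the smooth class, this gives a necessary and sufficient condition for a dimension-free relaxation time.

The factor $d$ is the price of changing one coordinate at a time. Our main result shows that it is not the price of using neighborhood evaluations. Under a stronger smoothness condition, we construct approximations of the Gibbs sampler of arbitrarily high order in total variation. Their error bounds do not involve $p$, and they apply to trajectories at any temperature. The algorithm is not told which coordinates interact and does not try to learn this. Our last result shows that the remaining overhead cannot be reduced to a constant.

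**Table 1.** Bounds obtained in this paper. Conditions (A) and (B) are stated in Section 3.2. Their parameters, the accuracy and $\eta>0$ are fixed. Costs are counted in neighborhood evaluations.

| Algorithm | Setting | Bound | Result |
|---|---|---|---|
| Informed MH | (A) | relaxation time $\Theta((1+d)T)$ | Theorem 1 |
| Informed MH | (A), $d$ bounded | mixing time $O(1+\text{distance to the mode})$ | Corollary 1 |
| High-order scheme | (B), explicit start | $O(t\{t(1+d)\}^\eta)$ for $t$ sweeps | Theorem 2 |
| Any algorithm | worst case under (B) | $\Omega(\log d/\log\log d)$ for one sweep | Theorem 3 |

### 1.3 Organization of the paper

Section 2 describes two variable selection posteriors, and Section 3 gives the setup. Section 4 treats informed MH. Section 5 presents the high-order scheme and the lower bound, and Section 6 discusses limitations. The longer proofs are in the appendix.

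## 2 Working example: variable selection

Let $\mathbf X$ be an $n\times p$ design matrix and $\mathbf y$ a response with unit noise variance. The inclusion indicators $\delta_1,\dots,\delta_p$ are independent under the prior, with arbitrary probabilities in $(0,1)$.

**Example 1 (known effect sizes).** Let $\mathbf y\sim N(\mathbf X\delta,I)$. Up to an affine function of δ, the log-posterior is $-\frac12\delta^\top Q\delta$, where $Q$ is the off-diagonal part of $\mathbf X^\top\mathbf X$. The response and the prior enter only the affine part.

**Example 2 (Gaussian slab).** Let $\mathbf y\sim N(\mathbf X_\delta\mathbf b_\delta,I)$, with independent $N(0,\tau^2)$ coefficients. Let $D$ be the diagonal part of $\tau^{-2}I+\mathbf X^\top\mathbf X$, and put
$$E=I-D^{-1/2}(\tau^{-2}I+\mathbf X^\top\mathbf X)D^{-1/2},\qquad \mathbf z=D^{-1/2}\mathbf X^\top\mathbf y .$$
Up to an affine function, the log-posterior is
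$$-\tfrac12\log\det(I-E_\delta)+\tfrac12\mathbf z_\delta^\top(I-E_\delta)^{-1}\mathbf z_\delta, \tag{1}$$
where $E_\delta$ is the principal submatrix selected by δ. In general, this function has interactions of every order.

In both examples, $2d$ is the expected number of variables on which two independent posterior draws disagree. It is large when many variables have inconclusive evidence, yet it can be far smaller than $p$.

## 3 Theoretical setup and preliminary results

### 3.1 Notation

Let π be a positive distribution on $\{0,1\}^p$, let $f=\log\pi$, and let $x^*$ be a mode. Write $x^i$ for $x$ with coordinate $i$ flipped, and $|x-y|$ for the Hamming distance. We identify states with subsets of $[p]$ and define
$$\partial_iF(x)=F(x\cup\{i\})-F(x\setminus\{i\}),\qquad \partial_A=\prod_{i\in A}\partial_i .$$
A neighborhood evaluation at $x$ returns $\nabla f(x)=(\partial_if(x))_{i\le p}$. This is equivalent to returning all the ratios $\pi(x^i)/\pi(x)$. Put
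$$\sigma(u)=\frac1{1+e^{-u}},\qquad q_i(x)=\frac{\pi(x^i)}{\pi(x)+\pi(x^i)},\qquad Z(x)=\sum_iq_i(x).$$
We often use that $\log\sigma$ is 1-Lipschitz.

For a π-reversible transition matrix $\mathsf P$, let $t_{\rm rel}(\mathsf P)=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue. Let $\mathsf P^{\rm lazy}=(\mathsf P+\mathsf I)/2$. The mixing time $\tau_x(\mathsf P,\epsilon)$ is the first $n$ with $\|\mathsf P^n(x,\cdot)-\pi\|_{\rm TV}\le\epsilon$.

The *Gibbs process* $(X_s)$ resamples each coordinate from its conditional distribution at rate one. It therefore jumps from $x$ to $x^i$ at rate $q_i(x)$. One unit of time is a *sweep*. Its Dirichlet form and relaxation time are
$$\mathcal E(g)=\sum_{\{x,x^i\}}\pi(x)q_i(x)\{g(x)-g(x^i)\}^2,\qquad T=\sup_g\frac{\mathrm{Var}_\pi(g)}{\mathcal E(g)},$$
where the sum is over unordered edges. The choice $g(x)=x_1$ shows that $T\ge1$. The random walk MH matrix $\mathsf P_0$ satisfies $q_i(x)\le p\,\mathsf P_0(x,x^i)\le2q_i(x)$, so
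$$pT/2\le t_{\rm rel}(\mathsf P_0)\le pT. \tag{2}$$

### 3.2 Smoothness conditions

**Condition (A).** For some $L\ge1$ and all $x,y$,
$$\|\nabla f(x)-\nabla f(y)\|_2^2\le L^2|x-y|.$$

**Condition (B).** For some $\beta\ge1$, every $i$ and every $m\ge2$,
$$\sum_{A\ni i,\ |A|=m}\|\partial_Af\|_\infty\le\beta^{m-1}.$$

Neither condition changes when an affine function is added to $f$, or when the labels 0 and 1 are exchanged in some coordinates. Under (B), the vector $\nabla f(x)-\nabla f(y)$ has sup norm at most β and $\ell_1$ norm at most $\beta|x-y|$. Hence (B) implies (A) with $L=\beta$.

Condition (B) holds with $\beta=\max\{1,4^rb\}$ if $f$ is affine plus a sum of terms involving at most $r$ coordinates each, and the sup norms of the terms involving any given coordinate add up to at most $b$. This covers the usual lattice and mean-field Ising models at every fixed temperature. Condition (A) also covers dense quadratic models whose interaction matrix has bounded operator norm.

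### 3.3 The effective dimension

Recall that $d=\sum_i\mathrm{Var}_\pi(x_i)\le p/4$. The unimodal condition with $R\ge2p$ gives $\pi(|x-x^*|=n)\le2^{-n}$, and so $d\le2$. The following elementary bound applies even to the fastest mixing chain of Boyd et al. (2004).

**Proposition 1.** *For any π, every π-reversible chain that changes at most one coordinate per step has relaxation time at least $2d$.*

*Proof.* The Dirichlet form of $x\mapsto x_i$ is half the stationary probability of flipping coordinate $i$. These forms add up to at most $1/2$, while the variances add up to $d$. ∎

For smooth targets, $d$ can be read from the local landscape. Define
$$m_x(y)=\sum_i\pi(X_i\ne x_i\mid X_{-i}=y_{-i}).$$
Let $x^\circ$ be the state with $x^\circ_i=1\{\partial_if(0)>0\}$. It is found by one neighborhood evaluation.

**Lemma 1.** *Under (A), the following hold for all $x,y$ and $s\ge0$.*

1. $m_x(y)\le e^{4L}Z(x)+|x-y|/16$.
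2. $Z(x)\ge e^{-4L}d/2$ *and* $Z(x^*)\le4e^{4L}d$.
3. $\mathbb E_xZ(X_s)\le3e^{4L}Z(x)$.

*Moreover, $\mathbb E_\pi Z\le2d$ for every π, and $Z(x^\circ)\le2e^{2\beta}d$ under (B).*

*Proof.* See Appendix A. ∎

## 4 Relaxation times of informed MH algorithms

Take the Barker weight $h(u)=u/(1+u)$. The informed MH algorithm proposes $x^i$ with probability $q_i(x)/Z(x)$, and its transition probabilities are
$$\mathsf P_h(x,x^i)=\frac{q_i(x)}{\max\{Z(x),Z(x^i)\}}. \tag{3}$$

**Theorem 1.** *Under (A), there is a constant $C$ depending only on $L$ such that*
$$C^{-1}(1+d)\,T\le t_{\rm rel}(\mathsf P_h)\le C(1+d)\,T,\qquad T\le e^{C(1+d)}.$$

*Proof.* See Appendix A. ∎

By (2), informed proposals improve the relaxation time by a factor of exact order $p/(1+d)$. If $T$ is bounded, Proposition 1 shows that no reversible single-flip chain beats $\mathsf P_h$ by more than a constant factor.

**Corollary 1.** *Consider a family of targets satisfying (A) with a common $L$. Then $t_{\rm rel}(\mathsf P_h)$ is bounded over the family if and only if $d$ is bounded. In that case, for all $x$ and $\epsilon\in(0,1/2)$,*
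$$\tau_x(\mathsf P_h^{\rm lazy},\epsilon)\le C\{|x-x^*|+\log(1/\epsilon)\},$$
*where $C$ depends only on $L$ and the bound on $d$.*

*Proof.* See Appendix A. ∎

**Remark 1.** This mixing time bound does not involve $\min_x\pi(x)$. Theorem 1 also holds for $h(u)=\min\{1,u\}$, since that choice changes (3) by bounded factors.

## 5 Informed sampling beyond single flips

### 5.1 Nearly dimension-free simulation at any temperature

Simulating the Gibbs process jump by jump (Bortz et al., 1975) takes of order $d$ evaluations per sweep at stationarity, by Lemma 1. The next theorem reduces this to an arbitrarily small power of $d$.

**Theorem 2.** *For every $\eta\in(0,1]$ there are a constant $c=c(\eta)$ and an algorithm with the following property. Let π satisfy (B). Given β, a state $x$, an integer $t\ge1$ and $\epsilon\in(0,1)$, the algorithm makes at most*
$$e^{c\beta}\,t\,\Big\{\frac{t\,(1+Z(x))}{\epsilon}\Big\}^{\eta}$$
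*neighborhood evaluations and has no other access to π. It returns $(Y_1,\dots,Y_t)$, whose joint law is within total variation distance ε of that of the Gibbs trajectory $(X_1,\dots,X_t)$ started at $x$.*

*Proof.* See Appendices B and C. ∎

We always have $Z(x)\le p$, and $Z(x^\circ)\le2e^{2\beta}d$. Convergence bounds for the Gibbs process thus become bounds for informed sampling.

**Corollary 2.** *Assume (B), and let $\eta\in(0,1]$ and $\epsilon\in(0,1/2)$. A sample within total variation distance ε of π can be produced as follows, with $c=c(\eta)$.*

1. *Given an integer $t\ge1$ at which the Gibbs process from $x^\circ$ is within $\epsilon/2$ of π, it suffices to make $e^{c\beta}t\{t(1+d)/\epsilon\}^\eta$ evaluations.*
2. *Given an initial draw whose law is at most $W\pi$, and an integer $t\ge T\log(W/\epsilon)$, it suffices to make $e^{c\beta}t\{tW(1+d)/\epsilon\}^\eta$ evaluations in expectation.*

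*Proof.* Apply Theorem 2 with accuracy $\epsilon/2$ and use Lemma 1. In the second case, the Gibbs process at time $t$ is within $\frac12\sqrt We^{-t/T}\le\epsilon/2$ of π. Also $\mathbb EZ(X_0)\le2Wd$, and Jensen's inequality bounds the expected cost. ∎

### 5.2 The idea of the construction

During a short time interval, only a sparse random set of coordinates is active. We first make the algorithm very accurate when at most $k$ coordinates are active. A cluster expansion then shows that, in the full system, the remaining error comes from interacting groups of more than $k$ active coordinates. Such groups are rare. Local error estimates play a similar part in high-order product formulas for quantum lattice systems (Childs and Su, 2019).

The difficulty is to correct the joint law of a small group without knowing its members. The key is that $\partial_Af$ is symmetric in the coordinates of $A$. Any member of $A$ can therefore receive information from the others through its own entry of $\nabla f$.

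**Example 3.** Suppose that we want coins whose covariance is proportional to the unknown pair interaction $J_{ij}$. Each coordinate randomly becomes a sender or a receiver, and the senders toss fair coins. We evaluate $\nabla f$ at the set of senders showing heads and at the set showing tails. Each receiver biases its coin in proportion to the difference of its two entries. If only a receiver $i$ and a sender $j$ are present, this difference is $\pm J_{ij}$ according to the coin of $j$. The same two evaluations serve all pairs at once.

Appendix B extends this device to any connected pattern of interactions. It also shows that the leading errors are always sums of such patterns. The random assignment of roles is borrowed from color-coding (Alon et al., 1995).

### 5.3 A lower bound for all algorithms

**Theorem 3.** *There is a universal $c>0$ such that the following holds for all large $p$. Consider a randomized algorithm that accesses π through at most $q$ adaptively chosen neighborhood evaluations. Let $\mathcal C$ be the class of targets that satisfy (B) with $\beta=1$ and have $d=p/4$.*

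1. *If, for all $\pi\in\mathcal C$, its output is within total variation distance $1/2$ of the law of $X_1$ given $X_0=0$, then $q\ge c\log p/\log\log p$.*
2. *If, for all $\pi\in\mathcal C$, its output is within total variation distance $1/2$ of π, then $q\ge c\log p$.*

*Proof.* See Appendix D. ∎

### 5.4 Application to variable selection

**Corollary 3.** *In Example 1, for all responses and priors, (A) holds with $L=\max\{1,\|Q\|_{\rm op}\}$ and (B) holds with $\beta=\max\{1,\max_i\sum_j|Q_{ij}|\}$. In Example 2, suppose that $\varrho=\max_i\sum_j|E_{ij}|\le1/4$. Then (B) holds with*
$$\beta=\max\{1,\,6\varrho(1+\|\mathbf z\|_\infty^2)\}.$$
*In either example, if $\beta=o(\log p)$, then polynomially many sweeps can be reproduced to inverse polynomial accuracy with $p^{o(1)}$ evaluations per sweep.*

*Proof.* See Appendix E. ∎

## 6 Discussion and concluding remarks

For smooth targets, the total posterior variance measures the cost of informed sampling. Informed MH pays a factor of order $1+d$ relative to a Gibbs sweep. Under (B), the best worst-case factor grows more slowly than any power of $d$, but it is unbounded.

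These results have several limitations. The constant $c(\eta)$ is very large, so Theorem 2 is a statement about complexity and not a practical algorithm. Its output is approximate, whereas informed MH is exactly reversible. We count neighborhood evaluations, and one of them may cost as much as $p$ evaluations of π. Finally, the constants depend at least exponentially on $L$ and β. They give nothing in the strong-signal regression setting of Yang et al. (2016), where the unimodal theory of Chang and Zhou (2024) applies.

We do not know whether polylogarithmically many evaluations per sweep suffice under (B). Spaces without product structure, such as permutations and directed acyclic graphs, are also left open.

# Appendix

## A Proofs for informed MH algorithms

**Proof of Lemma 1.** By (A), at most $|x-y|/16$ coordinates satisfy $|\partial_if(y)-\partial_if(x)|>4L$. Every other coordinate contributes at most $e^{4L}q_i(x)$ to $m_x(y)$. This proves part 1.

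Next, $\mathbb E_\pi Z=2\sum_i\mathbb E_\pi\mathrm{Var}(X_i\mid X_{-i})\le2d$. We also have $\mathbb E_\pi m_x(X)=\mathbb E_\pi|X-x|\ge d$. Averaging part 1 over $y\sim\pi$ therefore gives $d\le\frac{16}{15}e^{4L}Z(x)$.

Since $q_i(x^*)\le1/2$, we have $1-q_i(x^*)\ge\frac14+\frac12q_i(x^*)$. Hence
$$m_x(x^*)\ge\tfrac12Z(x^*)+\tfrac14|x-x^*|.$$
Part 1 now gives $Z(x^*)\le2e^{4L}Z(x)$, and averaging over $x\sim\pi$ completes part 2.

The generator of the Gibbs process maps $y\mapsto|x-y|$ to $m_x(y)-|x-y|$. Thus $\mathbb E_x|X_s-x|\le\frac{16}{15}e^{4L}Z(x)$. Part 3 follows from $Z(y)\le m_x(y)+|x-y|$.

Finally, under (B), $q_i(x^\circ)\le e^\beta\sigma(-|\partial_if(0)|)\le e^{2\beta}q_i(y)$ for every $y$. Sum over $i$ and average over $y\sim\pi$. ∎

**Proof of Theorem 1.** We combine a drift estimate with a truncation, in the spirit of Bakry et al. (2008). Constants $C$ depend only on $L$.

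Relabel the coordinates so that $x^*=0$, and put $r_0=\lceil16e^{4L}Z(0)\rceil\le C(1+d)$. Define the upward and downward rates
$$U(y)=\sum_{i\notin y}q_i(y),\qquad D(y)=\sum_{i\in y}q_i(y).$$
Lemma 1 gives
$$U(y)\le\frac{r_0+|y|}{16},\qquad D(y)\ge|y|-\frac{r_0+|y|}{16},\qquad Z(y)\le\frac98\max\{r_0,|y|\}. \tag{4}$$
Since $\partial_if(0)\le0$, at least $15|y|/16$ of the coordinates $i\in y$ satisfy $\partial_if(y)\le4L$. Hence we also have $D(y)\ge|y|/C$.

For a function $g$, let $a_n=\sum_{|y|=n}\pi(y)g(y)^2$. Let $\mathcal E_n$ be the part of $\mathcal E(g)$ coming from edges between levels $n-1$ and $n$. On these edges, sum the inequality $g(y)^2\le2g(x)^2+2\{g(y)-g(x)\}^2$ with the weights of $\mathcal E$. This gives
$$\Big(\min_{|y|=n}D(y)\Big)a_n\le2\Big(\max_{|x|=n-1}U(x)\Big)a_{n-1}+2\mathcal E_n .$$
Consequently,
$$a_n\le\frac{Cr_0}{n}a_{n-1}+C\mathcal E_n\quad(1\le n\le r_0),\qquad a_n\le\frac{a_{n-1}}3+\frac{3\mathcal E_n}n\quad(n>r_0). \tag{5}$$

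First subtract a constant so that $g(0)=0$. Iterating (5) and using $(Cr_0)^j/j!\le e^{Cr_0}$ gives $\sum_na_n\le e^{C'r_0}\mathcal E(g)$. Thus $T\le e^{C'r_0}$, which is the last assertion of the theorem.

Now normalize $g$ instead to have mean zero and variance one, and put
$$\mathcal F=\sum_{n\ge1}\frac{\mathcal E_n}{\max\{n,r_0\}}.$$
By (3) and (4), the Dirichlet form of $\mathsf P_h$ at $g$ is at least $\mathcal F/2$. For an integer $r\ge r_0$, the second part of (5) gives
$$\sum_{n\ge r}a_n\le\tfrac32\,3^{r_0-r}+\tfrac92\mathcal F.$$
The truncation $\tilde g=g\,1\{|y|\le r\}$ satisfies $\mathcal E(\tilde g)\le r\mathcal F+ra_r$. Therefore
$$1\le2\,\mathrm{Var}_\pi(\tilde g)+2\sum_{n>r}a_n\le2Tr\Big(\mathcal F+\sum_{n\ge r}a_n\Big)\le11\,Tr\mathcal F+3Tr\,3^{r_0-r}.$$
Because $T\le e^{C'r_0}$, the last term is at most $1/2$ when $r$ is a large enough constant multiple of $r_0$. Hence $t_{\rm rel}(\mathsf P_h)\le44\,Tr\le C(1+d)T$.

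Conversely, (3) and Lemma 1 give $t_{\rm rel}(\mathsf P_h)\ge T\min_xZ(x)\ge e^{-4L}dT/2$. This suffices when $d\ge1$. When $d<1$, $T$ is bounded, and every relaxation time is at least $1/2$. ∎

**Proof of Corollary 1.** The equivalence follows from Theorem 1.

For the mixing bound we use Theorem 4.5 of Jerison (2016), as stated in Appendix C of Chang and Zhou (2024). If a reversible $\mathsf P$ has nonnegative eigenvalues, $V\ge1$, and $\mathsf PV\le\alpha V$ outside a single state for some $\alpha\in(0,1)$, then $\|\mathsf P^n(x,\cdot)-\pi\|_{\rm TV}\le2V(x)\alpha^{n+1}$.

Keep the notation of the last proof, and note that $r_0$ is now bounded. From levels $1,\dots,r_0$, the lazy chain moves down with probability at least a constant $\gamma>0$. From higher levels, by (4), it moves down with probability at least $7/18$ and up with probability at most $1/16$.

Put $v_n=2^n$ for $n>r_0$ and $v_n=2v_{n+1}/\gamma$ for $n\le r_0$. Let $V(y)=1+\sum_{n=1}^{|y|}v_n$, so that $V(y)\le C2^{|y|}$. The expected increment of $V$ is at most $-v_{n+1}$ at levels $1\le n\le r_0$, and at most $-2^n/4$ at levels $n>r_0$. The drift condition therefore holds with $\alpha=1-1/C'$. ∎

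## B Construction of the high-order scheme

Fix $k\ge2$. In Appendices B and C, $c\ge1$ denotes a constant depending only on $k$, and $C$ denotes a constant of the form $e^{c\beta}$. Both may increase from line to line. The time step is $\theta=1/K$ for an integer $K\ge C$. We prove the following one-step estimate.

**Proposition 2.** *Under (B), there is a procedure that uses at most $2K$ evaluations and, from any state $x$, returns a state whose law is within total variation distance $CZ(x)\theta^{k+1}$ of the law of $X_\theta$ given $X_0=x$.*

Relabel so that $x=\emptyset$, and call the coordinates *sites*. One evaluation gives $\zeta_i=\partial_if(\emptyset)$ and $q_i=\sigma(\zeta_i)$. Write $J_A=\partial_Af(\emptyset)$ for $|A|\ge2$. An evaluation at a set $U$ tells site $i$ the number
$$u_i(U)=\partial_if(U)-\zeta_i=\sum_{A\ni i,\ |A|\ge2,\ A\setminus\{i\}\subseteq U}J_A\in[-\beta,\beta].$$

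### B.1 The ideal process and a first approximation

Let $\Lambda=2e^\beta$ and $\kappa=e^{-2\beta}/8$. Give each site a Poisson clock of rate Λ on $[0,\theta]$. Each ring at site $i$ is marked 1 with probability $q_i$, and 0 otherwise. At a ring with mark $v$, the site is set to $v$ with probability $r_v(u)$, where $u$ is the current value of $u_i$ and
$$r_1(u)=\frac1{\Lambda\{q_i+(1-q_i)e^{-u}\}},\qquad r_0(u)=\frac1{\Lambda\{1-q_i+q_ie^{u}\}}.$$
For $|u|\le\beta$, both lie in $[4\kappa,1/2]$. The site is set to 1 at rate $\sigma(\zeta_i+u)$ and to 0 at rate $1-\sigma(\zeta_i+u)$. This is therefore the Gibbs process.

Call a site *active* if it has at most $k$ rings and at least one of them is marked 1. Sites are active independently, with probabilities $\theta_i\le\Lambda\theta q_i$. An inactive site can leave 0 only if it has a ring marked 1 and at least $k$ other rings. Freezing all inactive sites at 0 therefore costs at most
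$$Z(x)(\Lambda\theta)^{k+1} \tag{6}$$
in total variation. Let $\mu_B$ be the resulting final law on $\{0,1\}^B$, given that the active set is $B$.

Given that $i$ is active, it has exactly one ring with probability $\alpha_i\ge e^{-\Lambda\theta}\ge1/2$. We may thus describe an active site equivalently as follows.

- With probability $2\kappa$, it is *free*. It has one ring, at which it is set to the value of a fair coin $\xi_i\in\{0,1\}$.
- With probability $\alpha_i-2\kappa$, it has one ring, at which it is set to 1 with probability $(\alpha_ir_1(u)-\kappa)/(\alpha_i-2\kappa)$.
- Otherwise its clock is conditioned on being active with at least two rings, and it follows the original rule.

The *base scheme* divides $[0,\theta]$ into $K$ equal slots. It makes one evaluation at the current state at the start of each slot, and uses those values of $u_i$ for all rings in the slot. We will improve it by changing only the way in which free sites generate their coins. At each point of the construction, $\nu_B$ denotes the final law of the current scheme given the active set $B$.

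Define signed measures $\mu^{\rm c}_S$ on $\{0,1\}^S$ recursively by
$$\mu_B=\sum_{\Pi}\bigotimes_{S\in\Pi}\mu_S^{\rm c}, \tag{7}$$
where Π runs over the partitions of $B$. Define $\nu_S^{\rm c}$ likewise, and put $\Delta_S=\mu^{\rm c}_S-\nu^{\rm c}_S$.

In all our schemes, every site follows the same rules, using only its own randomness and its own entries of the evaluations. Induction in (7) then gives three facts.

- $\Delta_S$ depends only on $(\zeta_j)_{j\in S}$ and $(J_A)_{A\subseteq S}$, and is equivariant under relabeling of the sites.
- $\Delta_S$ has total mass zero.
- $\Delta_S=0$ if $S$ splits into two nonempty parts such that $J_A=0$ for every $A\subseteq S$ meeting both. Indeed, the two parts then evolve independently.

### B.2 The form of the error

Let $|S|\le k$. A *local function* of $j\in S$ is a real function of θ, $\zeta_j$ and $(J_A)_{j\in A\subseteq S}$ with the following regularity. It extends holomorphically to the region where all $|\mathrm{Im}\,J_A|<1/c$. It is bounded there by $\exp\{c(\beta+\max_A|J_A|)\}$, uniformly in θ and $\zeta_j$.

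A *separable function* is a sum of at most $c$ products $\prod_{j\in S}\phi_j$ of local functions. A signed measure on $\{0,1\}^S$ has *order $l$* if each of its point masses is $\theta^l$ times a separable function.

All such expressions below are the same for every target. Any sufficiently small real values of the $J_A$ come from a target satisfying (B). By analytic continuation, the three facts about $\Delta_S$ therefore hold for all real $J_A$.

**Lemma 2.** *For the base scheme and $|S|\le k$, the measures $\mu_S$ and $\nu_S$ have order 0, and $\mu_S-\nu_S$ has order 1.*

*Proof.* Sum over which sites are free, their coins, and the numbers and marks of the rings. The probabilities of these choices are products of local functions. There are at most $k^2$ rings, with independent uniform times.

Sum next over the order of the rings, their grouping into slots, and all decisions made at the rings. Given these, each decision of site $j$ has a probability determined by $\zeta_j$ and by $u_j(U)$ for a fixed $U\subseteq S$. This probability is a local function of $j$. The two processes agree unless two rings share a slot, and such groupings have total probability at most $k^4\theta$. ∎

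A family $H$ of subsets of $[m]$, each of size at least two, is *connected* if it forms a connected hypergraph covering $[m]$. A *connected term* is an expression
$$\Psi=\prod_{A\in H}J_A\prod_{a\in[m]}\phi_a, \tag{8}$$
where $H$ is connected and each $\phi_a$ is a local function of $a$.

**Lemma 3.** *Let $2\le m\le k$. Suppose that a separable function $F$ on $[m]$ vanishes whenever $\{A:J_A\ne0\}$ is not connected. Then $F$ is a sum of at most $c$ connected terms.*

*Proof.* Let $F|_H$ be obtained by setting the variables outside $H$ to zero, and put
$$F^H=\sum_{H'\subseteq H}(-1)^{|H\setminus H'|}F|_{H'}.$$
Then $F=\sum_HF^H$. This is the unique decomposition in which $F^H$ depends only on the variables in $H$ and vanishes when any of them is zero. By hypothesis, $F^H=0$ unless $H$ is connected.

By uniqueness, the $H$-component of $\prod_a\phi_a$ is the sum of $\prod_a\phi_a^{H_a}$ over all families with $\bigcup_aH_a=H$. By the fundamental theorem of calculus, $\phi_a^{H_a}$ equals $\prod_{A\in H_a}J_A$ times an average of a mixed derivative of $\phi_a$. This average is a local function, by Cauchy's estimate. Absorbing repeated factors $J_A$ into the local functions gives the form (8). ∎

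### B.3 Producing a connected term

Write $\chi_I(\xi)=\prod_{a\in I}(2\xi_a-1)$. Fix a connected term (8), a nonempty set $I\subseteq[m]$, and a root $o\in I$. List $H$ as $A_1,\dots,A_n$ so that each $A_r$ meets
$$O_r=\{o\}\cup A_1\cup\dots\cup A_{r-1}.$$
Choose $a_r\in A_r\cap O_r$ and put $N_r=A_r\setminus O_r$. Declaring $a_r$ the parent of each element of $N_r$ makes $[m]$ a tree rooted at $o$.

The following *gadget* generates coins for a set of sites, each of which has been given a role in $[m]$. Let $V_a$ be the set of members with role $a$. It may be empty or very large. The gadget has parameters $\lambda'\le\lambda$.

1. Evaluate at $V_U=\bigcup_{a\in U}V_a$ for every $U\subseteq[m]$. Each $j\in V_a$ computes, for the sets $A\ni a$ of size at least two,
$$\hat J_A=\sum_{U\subseteq A\setminus\{a\}}(-1)^{|A|-1-|U|}u_j(V_U).$$
It then sets $w_j=\phi_a(\zeta_j,\hat J)$.
2. Each member with role $a\ne o$ tosses a fair coin $\xi_j$. If $a\in I$, it multiplies $w_j$ by $2\xi_j-1$.
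3. For $r=n,\dots,1$, perform the following round.
   - Members with a role in $N_r$ draw independent signs $s_j$ with means $\lambda w_j$. The other members with a role in $A_r\setminus\{a_r\}$ use $s_j=1$ in this round.
   - For each $e\in\{\pm1\}^{A_r\setminus\{a_r\}}$, evaluate at $U_e=\bigcup_{b\in A_r\setminus\{a_r\}}\{j\in V_b:s_j=e_b\}$.
   - Each $j\in V_{a_r}$ multiplies $w_j$ by $\sum_e(\prod_be_b)\,u_j(U_e)$.
4. Each $j\in V_o$ independently draws its coin, so that $2\xi_j-1$ has mean $\lambda'w_j$.

The gadget uses at most $c$ evaluations. Each $w_j$ is a holomorphic function of the numbers read by $j$, and it is bounded by $C$ when these numbers lie within $1/c$ of $[-\beta,\beta]$. We fix $\lambda=1/(8C)$, so that $|\lambda w_j|\le1/8$ on this region.

**Lemma 4.** *Condition on the roles and on the coins of step 2.*

1. *If every role has exactly one member, then at step 4, $\mathbb Ew_o=\lambda^{m-1}\Psi\chi_{I\setminus\{o\}}(\xi)$. Here members are identified with their roles.*
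2. *If some role has no member, then at step 4, $\mathbb Ew_j=0$ for every $j\in V_o$.*

*Proof.* In the first case $\hat J_A=J_A$, and the multiplier in round $r$ is $J_{A_r}\prod_{b\in N_r}s_b$. Let $M_r$ be the value of $\prod_{a\in O_r}w_a$ after round $r$. Let $M_{n+1}$ be the value of $\prod_{a\in[m]}w_a$ after step 2. Given the preceding rounds, $M_r$ has mean $\lambda^{|N_r|}J_{A_r}M_{r+1}$. Since $M_1=w_o$ and $\sum_r|N_r|=m-1$, the claim follows.

For the second case, call a role $b$ *symmetric* if the final vector $(w_j)_{j\in V_b}$ has the same law as its negative. An empty role is symmetric.

Suppose that $b\in N_r$ is symmetric. Then its vector of signs in round $r$ is symmetric too. This vector is independent of the signs drawn by the other children of $a_r$, since those come from disjoint subtrees. Negating it negates the round-$r$ multiplier of every member of $V_{a_r}$, and leaves their other multipliers unchanged. So $a_r$ is symmetric. Following parents from the empty role shows that $o$ is symmetric. ∎

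### B.4 Cancelling the errors

**Lemma 5.** *There is a scheme with at most $c$ gadgets such that $\mu_S-\nu_S$ and $\Delta_S$ have order $k$ for all $|S|\le k$. Both vanish when $|S|=1$.*

*Proof.* Each free site chooses a *stage* $(l,m)$ uniformly from $\{1,\dots,k-1\}\times\{2,\dots,k\}$. Initially all stages use fair coins. We replace these coins by gadgets, one stage at a time, in lexicographic order. Before stage $(l,m)$, we maintain the following property:
$$\mu_S-\nu_S\text{ has order }l\text{ for }|S|\le k,\text{ and order }l+1\text{ for }|S|<m. \tag{9}$$
A lone active site reads only zeros, so its coin is always fair and $\mu_S=\nu_S$ for $|S|=1$. Lemma 2 therefore gives (9) for the first stage $(1,2)$.

Assume (9). By (7), the same orders hold for $\Delta_S$. For $|S|=m$, the measure $\mu_S-\nu_S-\Delta_S$ has order $l+1$, since each of its terms contains a factor $\Delta_{S'}$ with $|S'|<m$.

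Expand $\Delta_{[m]}$ in the functions $\chi_I$. The constant coefficient is zero, and Lemma 3 applies to the others. Thus
$$\Delta_{[m]}(y)=\theta^l\,2^{-m}\sum_{g=1}^N\Psi_g\chi_{I_g}(y), \tag{10}$$
where $N\le c$, each $\Psi_g$ is a connected term, and each $I_g$ is nonempty.

Let each site of this stage choose $g\in[N]$ and a role in $[m]$ uniformly, and join the gadget for $(\Psi_g,I_g)$. An active site takes a specified role in a specified gadget with probability $\varpi=2\kappa/\{(k-1)^2Nm\}$. Use a common λ for these gadgets, and set
$$\lambda'=\frac{\theta^l}{m!\,\varpi^m\lambda^{m-1}}.$$
Then $\lambda'\le\lambda$ for $K\ge C$.

For $|S|\le k$, the new $\nu_S$ is a polynomial in $\lambda'$ whose constant term is the old $\nu_S$. Its coefficients are separable. Indeed, once all choices, coins and signs are fixed, the evaluated sets are fixed subsets of $S$, and each $w_j$ is a local function of $j$. The linear term therefore has order $l$. The higher terms have order $2l\ge l+1$.

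By Lemma 4, a gadget with an empty role contributes nothing to the linear term. The linear term thus vanishes for $|S|<m$. For $|S|=m$, it comes only from the events on which all of $S$ joins one gadget with distinct roles. On these events all sites are free, so the final state is the vector of coins. By Lemma 4, (10) and equivariance, the linear term equals
$$m!\,\varpi^m\lambda^{m-1}\lambda'\,\theta^{-l}\Delta_S=\Delta_S .$$
The new error consequently has order $l+1$ for $|S|\le m$, and order $l$ for $|S|\le k$. This is (9) for the next stage. After the last stage, all orders are at least $k$. ∎

The final scheme makes at most $K+c\le2K$ evaluations.

## C Error analysis

### C.1 Large clusters

We write $\|\cdot\|_1$ for the total mass norm of a signed measure.

**Lemma 6.** *For every site $i$ and every $m\ge1$,*
$$\sum_{S\ni i,\ |S|=m}\big(\|\mu^{\rm c}_S\|_1+\|\nu^{\rm c}_S\|_1\big)\le C^m.$$

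*Proof.* The argument is the same for the ideal process and the final scheme.

*Step 1: a density.* Let the *record* $\omega_j$ list all random choices of site $j$, including its clock. It determines the state of $j$ at each time and its membership in each evaluated set. Let $P_j$ be the law of $\omega_j$ when $j$ is the only active site.

Fix records ω for all $p$ sites. By the chain rule, when the active set is $B$, the records have density
$$W_\omega(B)=\exp\sum_{j\in B}G_j(B),\qquad G_j(B)=g_j\big(u_j(U_{j1}\cap B),\dots,u_j(U_{jn}\cap B)\big),$$
with respect to $\bigotimes_{j\in B}P_j$. Here $n\le c$. The sets $U_{js}$ and the function $g_j$ depend on ω but not on $B$. The function $g_j$ is a sum of at most $c$ terms $\log\{b(\cdot)/b(0)\}$, where $b$ is the probability of one recorded decision.

Each such $b$ satisfies
$$|b(z)/b(u)-1|\le1/2\quad\text{for }u\in[-\beta,\beta]^n,\ z\in\mathbb C^n,\ \|z-u\|_\infty\le1/c.$$
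For gadget decisions, this follows from $|\lambda w_j|\le1/8$. For decisions at rings, $b$ is proportional to $r_v$, $1-r_v$, $\alpha_jr_1-\kappa$ or $\alpha_j(1-r_1)-\kappa$. The claim then follows from $4\kappa\le r_v(u)\le1/2$, from $\alpha_j\ge1/2$, and from $|r_v(z)/r_v(u)-1|\le1/4$ for $|z-u|\le1/6$.

By Cauchy's estimate, the derivatives of $g_j$ of order $l\ge1$ are at most $c^l\,l!$ on $[-\beta,\beta]^n$. Since $g_j(0)=0$, we also have $|g_j|\le c\beta$ there.

*Step 2: adding one site.* For a function $F$ of $(\omega,B)$, define
$$\|F\|_\rho=\sum_{U\subseteq[p]}\rho^{|U|}\sup_{\omega,B}|\partial_UF|,$$
where the differences act on $B$. This norm is submultiplicative, by the discrete Leibniz rule.

For nonempty $A$, put $N_j(A)=\|\partial_{A\cup\{j\}}f\|_\infty$ if $j\notin A$, and $N_j(A)=0$ otherwise. The multilinear extension of $B\mapsto u_j(U_{js}\cap B)$ to $[0,1]^p$ takes values in $[-\beta,\beta]$. Its mixed derivative in the variables of $A$ is bounded by $N_j(A)$. A mixed difference is an average of the corresponding mixed derivative. Faà di Bruno's formula therefore gives, for nonempty $U$,
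$$|\partial_UG_j|\le\sum_{l\ge1}c^l\sum_{(A_1,\dots,A_l)}\prod_{s=1}^lN_j(A_s), \tag{11}$$
where the inner sum is over ordered partitions of $U$.

With this $c$, take $\rho=1/(4c\beta)$. Condition (B) gives
$$\sum_AN_j(A)\rho^{|A|}\le\frac1{2c},\qquad \sum_j\sum_{A\ni i}N_j(A)\rho^{|A|-1}\le\sum_{m\ge2}(m-1)\beta^{m-1}\rho^{m-2}\le2\beta .$$
It follows from (11) that $\|G_i\|_\rho\le c\beta+1$ and
$$\sum_j\|\partial_iG_j\|_\rho\le2\beta\sum_{l\ge1}l\,c^l(2c)^{1-l}=8c\beta.$$
Now let $R_i(B)=W_\omega(B\cup\{i\})/W_\omega(B\setminus\{i\})$. Then
$$\log R_i=G_i+\sum_{j\ne i}1\{j\in B\}\,\partial_iG_j .$$
Each indicator has norm at most 2. Hence $\|R_i\|_\rho\le\Gamma$ for all $i$, where $\Gamma=\exp(17c\beta+1)$.

*Step 3: the recursion.* We use the Kirkwood–Salsburg argument in the algebraic form of Ruelle (1969, Chapter 4). For disjoint sets $A$ and $Y$, define $\psi(A,Y)$ recursively by
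$$W_\omega(A\cup Y)=\sum_{Y'\subseteq Y}\psi(A,Y')\,W_\omega(Y\setminus Y').$$
Then $\psi(\emptyset,Y)=1\{Y=\emptyset\}$. Let $W^{\rm c}_\omega$ be defined from $W_\omega$ by the partition formula (7). Separating the block that contains $i$ shows that $\psi(\{i\},Y)=W_\omega^{\rm c}(Y\cup\{i\})$.

For $i\in A$, put $A'=A\setminus\{i\}$. We have
$$W_\omega(A\cup Y)=W_\omega(A'\cup Y)\sum_{U\subseteq Y}\partial_UR_i(A').$$
In the term indexed by $U$, expand $W_\omega((A'\cup U)\cup(Y\setminus U))$ by the definition of ψ. Uniqueness of ψ gives
$$\psi(A,Y)=\sum_{U\subseteq Y}\partial_UR_i(A')\,\psi(A'\cup U,Y\setminus U).$$
Induction on $|A|+n$ now yields
$$\sum_{|Y|=n}\sup_\omega|\psi(A,Y)|\le\rho^{-n}\Gamma^{|A|+n}.$$
Finally, $\mu_S^{\rm c}$ (respectively $\nu_S^{\rm c}$) is the image of $W^{\rm c}_\omega(S)\bigotimes_{j\in S}P_j$ under the map from records to final states. Taking $A=\{i\}$ proves the lemma. ∎

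### C.2 Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Substitute $\nu^{\rm c}=\mu^{\rm c}-\Delta$ in the partition formula for $\nu_B$. This gives
$$\nu_B=\sum_{\mathcal S}\Big(\bigotimes_{S\in\mathcal S}(-\Delta_S)\Big)\otimes\mu_{B\setminus\bigcup\mathcal S},$$
where $\mathcal S$ runs over families of disjoint nonempty subsets of $B$. The empty family contributes $\mu_B$, and the last factor always has norm one. Since sites are active independently,
$$\mathbb E\|\nu_B-\mu_B\|_1\le e^{\Xi}-1,\qquad \Xi=\sum_S\|\Delta_S\|_1\prod_{j\in S}\theta_j. \tag{12}$$

For $|A|\le k$ we have $|J_A|\le2^k\beta$, so all local functions are bounded by $C$ at the actual parameters. Lemmas 3 and 5 give, for $2\le|S|\le k$,
$$\|\Delta_S\|_1\le C\theta^k\sum_{H\text{ connected on }S}\ \prod_{A\in H}|J_A|.$$
A connected family on $S\ni i$ has at most $2^k$ members. It can be listed so that the first member contains $i$ and each later member meets the union of the earlier ones. That union has at most $k$ sites. By (B), summing over each successive member costs a factor of at most $k^2\beta^k$. Hence
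$$\sum_{S\ni i,\ |S|\le k}\|\Delta_S\|_1\le C\theta^k.$$
Together with Lemma 6 and $\theta_j\le\Lambda\theta q_j$, this yields
$$\Xi\le\sum_i\Lambda\theta q_i\Big\{C\theta^k+\sum_{m>k}(\Lambda\theta)^{m-1}C^m\Big\}\le CZ(x)\theta^{k+1}.$$
If the last expression exceeds one, the proposition is trivial. Otherwise $e^\Xi-1\le2\Xi$, and the result follows from (6) and (12). ∎

**Proof of Theorem 2.** Take $k=\lceil2/\eta\rceil$, and apply the procedure of Proposition 2 a total of $tK$ times. Couple each step optimally with the Gibbs process until the two first disagree. By Proposition 2 and part 3 of Lemma 1, the probability of any disagreement is at most
$$C\theta^{k+1}\sum_{n<tK}\mathbb E_xZ(X_{n\theta})\le CtZ(x)\theta^k.$$
This is at most ε for $K=\lceil C\{t(1+Z(x))/\epsilon\}^{1/k}\rceil$, which can be computed from the first evaluation. The number of evaluations is at most $2tK^2$. ∎

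## D Proof of the lower bound

We show that $q$ evaluations cannot create appreciable dependence between sites at distance $2q+1$ along an unknown path. The argument is analogous to the Krylov lower bounds for Gaussian sampling in Chewi et al. (2024).

*The targets.* Put $\ell=2q+1$ and $n=\lfloor p/(\ell+1)\rfloor$. Choose disjoint layers $V_0,\dots,V_\ell$ of $n$ sites each, and leave the remaining sites isolated. Join consecutive layers by independent uniform bijections. This produces $n$ disjoint paths. With $s_v=2x_v-1$, let
$$\pi(x)\propto\exp\Big(\frac18\sum_{\{u,v\}\text{ an edge}}s_us_v\Big).$$
Every such target belongs to $\mathcal C$.

For the law $P$ of a pair, with marginals $P_1$ and $P_2$, put $\mathcal D(P)=\|P-P_1\otimes P_2\|_1$. This quantity is 3-Lipschitz in $P$. It does not increase when independent Markov kernels are applied to the two coordinates. For a pair of signs, it is the absolute value of their covariance.

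Let $\hat P_x$ be the empirical law, over the $n$ paths, of the two endpoint signs in state $x$. We claim that the output $Y$ of the algorithm satisfies
$$\mathbb E\,\mathcal D(\hat P_Y)\le31\cdot16^q\sqrt{\ell/n}. \tag{13}$$

*The conditional law of the paths.* Condition on the randomness of the algorithm. Strengthen each evaluation so that it reveals, for every site, the queried bits of its left and right neighbors. Let $\mathcal F_j$ be the information after $j$ evaluations. The *$j$-history* of a site is the string of its bits in the first $j$ queries. The *$j$-label* of an edge is the pair of $j$-histories of its ends.

Given $\mathcal F_j$, the $j$-labels of the edges at each site are known. The bijections are then independent, and each is uniform among those that respect these labels.

Consider the fraction of paths having a property determined by $\mathcal F_j$. Expose the $\ell n$ values of the bijections one at a time. Two possible values at a step can be coupled by a transposition, which alters only two paths. The martingale increments of the fraction are therefore at most $2/n$. Its conditional standard deviation is at most $2\sqrt{\ell/n}$.

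*Proof of (13).* Let $(U_0,\dots,U_\ell)$ be a uniformly chosen path. Given $\mathcal F_j$, it is a Markov chain. Its two vertices on any edge are conditionally independent given the $j$-label of that edge.

Put $a=q-j$ and $b=q+1+j$. Let $e_j$ be the value of $\mathcal D$ at the law of $(U_a,U_b)$ given $\mathcal F_j$. Then $e_0=0$.

For $j<q$, let $\hat P$ be the empirical law over paths of the pair of $(j+1)$-labels of the edges $(U_{a-1},U_a)$ and $(U_b,U_{b+1})$. Given $\mathcal F_{j+1}$, the vertices $U_{a-1}$ and $U_{b+1}$ are obtained from these labels by independent kernels. Hence
$$e_{j+1}\le\mathcal D\big(\mathbb E[\hat P\mid\mathcal F_{j+1}]\big).$$
The $(j+1)$-histories of all sites are determined by $\mathcal F_j$. Given $\mathcal F_j$, the two labels are therefore obtained from $U_a$ and $U_b$ by independent kernels. Hence
$$\mathcal D\big(\mathbb E[\hat P\mid\mathcal F_j]\big)\le e_j.$$
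There are $16^{j+1}$ pairs of labels. The deviation bound and Jensen's inequality give
$$\mathbb Ee_{j+1}\le\mathbb Ee_j+6\cdot16^{j+1}\sqrt{\ell/n}.$$
Thus $\mathbb Ee_q\le7\cdot16^q\sqrt{\ell/n}$. Since $Y$ is determined by $\mathcal F_q$, we have $\mathcal D(\mathbb E[\hat P_Y\mid\mathcal F_q])\le e_q$. Applying the deviation bound to the four entries of $\hat P_Y$ proves (13).

*The true covariances.* Under π, the endpoints of a path have covariance $(\tanh\frac18)^\ell\ge10^{-\ell}$.

For the Gibbs process started at 0, we use the closed moment equations of Glauber (1963). Along a path, $\mathbb E_\pi[s_a\mid s_{-a}]=\sum_bA_{ab}s_b$, where $A_{ab}\ge1/10$ for adjacent $a,b$ and $A_{ab}=0$ otherwise. For $a\ne b$, the covariances at time $t$ satisfy
$$\Sigma_{ab}'=-2\Sigma_{ab}+\sum_rA_{ar}\Sigma_{rb}+\sum_rA_{br}\Sigma_{ar}.$$
They start at zero and the diagonal entries are nonnegative, so all entries stay nonnegative.

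Every single-site conditional probability lies in $[1/3,2/3]$, which gives $\Sigma_{00}(t)\ge t/5$ for $t\le1$. The differential equation gives
$$\Sigma_{0b}(t)\ge\frac{e^{-2}}{10}\int_0^t\Sigma_{0,b-1}(s)\,ds\qquad(t\le1).$$
Hence $\Sigma_{0\ell}(1)\ge100^{-\ell-1}/(\ell+1)!$.

*Conclusion.* Let Δ be the endpoint covariance under either true law. The paths are independent under that law, so $\mathbb E|\mathcal D(\hat P_X)-\Delta|\le6/\sqrt n$. The event $\{x:\mathcal D(\hat P_x)\ge\Delta/2\}$ therefore has true probability at least $1-12/(\Delta\sqrt n)$.

By (13), its probability under the algorithm, averaged over the bijections, is at most $62\cdot16^q\sqrt{\ell/n}/\Delta$. If $q$ is below the corresponding threshold in Theorem 3 and $c$ is small enough, both error terms tend to zero. For some choice of the bijections, the total variation error then exceeds $1/2$. ∎

## E Proof of the corollary for variable selection

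In Example 1, $\nabla f(x)-\nabla f(y)=-Q(x-y)$, and all differences of order at least three vanish. Both claims follow.

In Example 2, expand (1) in powers of $E_\delta$. Up to an affine function, the result is
$$\sum_{l\ge1}\ \sum_{i_0,\dots,i_l}\Big(\frac{z_{i_0}z_{i_l}}2+\frac{1\{i_0=i_l\}}{2l}\Big)\prod_{s=1}^lE_{i_{s-1}i_s}\prod_{s=0}^l\delta_{i_s}.$$
The absolute coefficients of the walks of length $l$ through a given site $i$ add up to at most $(l+1)\varrho^l(1+\|\mathbf z\|_\infty^2)/2$. The monomial of such a walk has nonzero difference $\partial_A$ for at most $2^l$ sets $A\ni i$, and each difference is bounded by one. For $\varrho\le1/4$, it follows that
$$\sum_{A\ni i,\ |A|\ge2}\|\partial_Af\|_\infty\le\frac{1+\|\mathbf z\|_\infty^2}2\sum_{l\ge1}(l+1)(2\varrho)^l\le6\varrho(1+\|\mathbf z\|_\infty^2).$$
This implies (B).

Finally, suppose that $\beta=o(\log p)$ and that $t$ and $1/\epsilon$ are polynomial in $p$. For each fixed η, Theorem 2 gives $p^{O(\eta)+o(1)}$ evaluations per sweep. Letting η tend to zero slowly completes the proof. ∎
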